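# The Sample Complexity of Posterior Ratio Estimation with Finitely Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Ratio Estimation (PRE) compares two posteriors using known likelihoods and samples from two unknown priors. Its sample size grows exponentially with the dimension of the latent variable, and one may hope that a better estimator avoids this when the priors have only short-range dependence. In this paper, we determine how much can be saved. The latent variable is an image of $d$ pixels, observed through pixelwise noise, and regions more than $m$ apart are exactly independent under both priors. For every $m$ above a constant, we prove that the optimal number of prior samples is $\exp(\Theta(d\min\{1,m^2/\log d\}))$. For fixed $m$, the exponent of PRE can therefore be divided by $\log d$, and by no more. The lower bound holds for a one-parameter ratio model, with one prior known and the prior ratio between $1/2$ and $3/2$. Finally, for $m=1$, missing pixels and a large fixed alphabet, the sample complexity jumps from dimension-free to $\exp(\Theta(d/\log d))$ exactly at the site percolation threshold.

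## 1 Introduction

Estimating a ratio of densities is a standard way to compare two distributions [17]. When the variable of interest is latent, the distributions to compare are posteriors. Liu, Zhang, Yi and Kolar [12] proposed PRE for this task. It weights prior samples by the likelihoods and fits a log-linear model of the posterior ratio. They proved consistency and asymptotic normality, with constants whose dependence on the latent dimension $d$ is left unspecified.

The cost of such weighting is well understood. Importance weights typically collapse unless the sample size is exponential in $d$ [2, 6]. Recent work gives lower bounds for estimating normalizing constants in terms of $f$-divergences [3], and identifies models in which the cost is polynomial [10].

However, a failure of importance weights does not make a problem hard. For example, suppose the latent variable is an image and we compare two posteriors of one pixel. If the pixels are independent, we can discard the likelihood of all the others, and the dimension disappears. Local particle filters extend this idea to models whose conditional correlations decay [14].

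One natural conjecture is that a similar repair works whenever the *prior* has short-range dependence. We examine it under a strong assumption of this kind: regions at distance more than $m$ are exactly independent. Every local function of independent noise has this property.

We show that the conjecture fails, and we find the exact order of the exponent. For fixed large $m$, every estimator needs $\exp(cd/\log d)$ prior samples. A version of PRE with a spectrally projected likelihood succeeds with $\exp(Cd/\log d)$ samples, whereas PRE itself needs $\exp(cd)$. Once $m$ reaches $\sqrt{\log d}$, the exponent of PRE is optimal up to a constant. For missing pixels and $m=1$, we also locate the exact point at which localization stops working.

## 2 Posterior Ratio Estimation with Finitely Dependent Priors

### 2.1 Problem Setting

Let $\Lambda=\{1,\dots,L\}^2$ be the square grid with its graph distance, and let $d=L^2$. The latent variable is an image $x\in\Sigma^\Lambda$, where $\Sigma$ is a finite alphabet of size $s\ge2$. A distribution is **$m$-dependent** if $x_A$ and $x_B$ are independent whenever $\mathrm{dist}(A,B)>m$.

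An arbitrary pixel $v$ is unobserved. Every other pixel passes independently through a known channel $W$, so the likelihood is $l_y(x)=\prod_{u\ne v}W(y_u|x_u)$. For two unknown $m$-dependent priors $p$ and $q$, we receive independently:

- observations $y_p\sim p(y)$ and $y_q\sim q(y)$;
- $n$ samples from $p(x)$ and $n$ samples from $q(x)$.

**Assumption 1.** The number $\theta:=1-\int\min_{\sigma\in\Sigma}W(y|\sigma)\,dy$ lies in $(0,1)$.

This covers Gaussian noise of any positive variance and noisy but informative bit flips. It also covers the *erasure channel*, which reveals each pixel with probability $\theta$.

### 2.2 Posterior Ratio Model

We use the model of [12], $r(x;\delta)\propto e^{\delta f(x)}$, with $\delta\in[-1,1]$. The feature $f(x)\in\{\pm1\}$ is a nonconstant function of $x_v$. Put $\mu_p=\mathbb E_p[f|y_p]$ and $\mu_q=\mathbb E_q[f|y_q]$. Up to a term free of $\delta$, the Kullback–Leibler (KL) criterion of PRE is

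$$\mathcal L(\delta)=-\delta\mu_p+\log(\cosh\delta+\mu_q\sinh\delta).$$

Let $\delta^*$ be a minimizer on $[-1,1]$. The risk of an estimator is $\mathcal E(\hat\delta)=\mathbb E[\mathcal L(\hat\delta)-\mathcal L(\delta^*)]$. We write $n^*(\epsilon)$ for the least $n$ at which some estimator has risk at most $\epsilon$ for all $m$-dependent $p,q$.

We use two elementary facts. First, $\mathcal L$ is $1$-Lipschitz in $\mu_p$ and $4$-Lipschitz in $\mu_q$. Minimizing it with estimates $\hat\mu_p,\hat\mu_q\in[-1,1]$ therefore gives

$$\mathcal E(\hat\delta)\le2\,\mathbb E|\hat\mu_p-\mu_p|+8\,\mathbb E|\hat\mu_q-\mu_q|.\tag{1}$$

Second, if $\mu_q=0$ and $|\mu_p|\le1/2$, then $\mathcal L(\delta)-\mathcal L(\delta^*)$ is the KL divergence between random signs with means $\mu_p$ and $\tanh\delta$. By Pinsker's inequality, every estimator then satisfies

$$\mathcal E(\hat\delta)\ge\tfrac12\mathbb E(\tanh\hat\delta-\mu_p)^2.\tag{2}$$

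### 2.3 Posterior Ratio Estimation

In this model, PRE minimizes $\mathcal L$ after substituting

$$\hat\mu_p=\frac{\sum_i l_{y_p}(x_p^{(i)})f(x_p^{(i)})}{\sum_i l_{y_p}(x_p^{(i)})}\tag{3}$$

and the analogous $\hat\mu_q$. If all weights vanish, we use equal weights.

**Proposition 1.** *Under Assumption 1, there are $c=c(W)>0$ and $1$-dependent priors for which PRE has risk at least $c-\sqrt{\log n/(d-1)}$, even when it is given $\mu_q$ exactly.*

*Proof.* Let $q$ be uniform, so $\mu_q=0$. Choose two letters with different output laws and label them $\pm1$. Under $p$, let the pixels other than $v$ be independent and uniform on these letters. Given them, let $f(x)$ have mean $x_u/2$ for a neighbour $u$ of $v$. Then $\mu_p$ depends only on $y_u$, $|\mu_p|\le1/2$, and $\mathbb E\mu_p^2$ is a positive constant.

Draw an index $I$ according to the weights in (3). The law of $(x^{(I)},y)$ has density at most $n$ with respect to $p(x)p(y)$. The $d-1$ pairs $(x_{u'},y_{u'})$ are exchangeable under the first law and independent under the second. The KL divergence of a single pair is thus at most $\log n/(d-1)$, and Pinsker's inequality gives

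$$\mathbb E[\hat\mu_p\mu_p]=\tfrac12\mathbb E[x_u^{(I)}\mu_p]\le\sqrt{\log n/(d-1)}.$$

Finally, $\tanh\hat\delta$ is $\hat\mu_p$ clipped to $[-\tanh1,\tanh1]$, so $|\tanh\hat\delta-\mu_p|\ge|\hat\mu_p-\mu_p|/2$. Apply (2). ∎

Localization repairs this example. Our lower bound will apply to all estimators.

### 2.4 Relationship with Filtering and Error Correction

The closest probabilistic work is that of Rebeschini and van Handel [15]. They exhibit a $1$-dependent model whose filter is stable at high noise and unstable at low noise. It is therefore known that conditioning can create long-range dependence. Their model is fully specified, so there is nothing to learn in it. To our knowledge, the sample complexity for an unknown finitely dependent prior has not been determined before.

Our proofs borrow several ideas. The upper bound adapts the "holographic" argument of Bravyi, Poulin and Terhal [5] and Bravyi [4], which bounds the capacity of local quantum codes. We apply it to the spectrum of a classical resampling operator. Differentiation in the erasure rate is a standard device; see, for example, [7]. The lower bound uses secret sharing over pairwise intersecting sets [13] and a variant of the Benaloh–Rudich connectivity scheme, described in [1]. Its hierarchy follows the tradition of Gács [8] and of constant-rate fault-tolerant memories [9, 18]. Here the hierarchy must also preserve exact independence and have a failure exponent linear in the block side.

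## 3 Sample Complexity of Estimating $\delta^*$

**Notations.** Positive constants $c,C$ depend only on $W$ and $s$, and may change from line to line. We write $[N]=\{1,\dots,N\}$, $x_{-v}=x_{\Lambda\setminus\{v\}}$ and

$$D:=d\min\{1,\ m^2/\log d\}.$$

### 3.1 Matching Upper and Lower Bounds

We state the main theorem first, and then the two propositions on which it rests.

**Theorem 1.** *Suppose Assumption 1 holds. There is $m_0=m_0(W)$ such that, for $0<\epsilon\le1/10$, $d\ge d_0(W,\epsilon)$ and all $m\ge m_0$,*

$$e^{cD}\le n^*(\epsilon)\le e^{CD}.$$

*The upper bound holds for every $m\ge1$. The lower bound holds even if $q$ is known and $\frac12q\le p\le\frac32q$.*

The proofs are in the supplementary sections after the references.

The hard instances are well conditioned, with $\mathcal L''\ge0.4$ on $[-1,1]$. They also satisfy $p(y)=q(y)$, and the lower bound is unchanged if $y_p=y_q$. In that case the true posterior ratio equals $r(x;\pm\frac12\log3)$, with a sign determined by the observation, outside a set of expected $q$-posterior mass at most $0.02$. The samples are needed only to find this sign.

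### 3.2 Eigenvalue Upper Bound for the Resampling Operator

Let $\nu$ be an $m$-dependent distribution with full support. Let $\Pi_S=\mathbb E_\nu[\,\cdot\,|x_S]$, an orthogonal projection in $L^2(\nu)$. Define $K=\mathbb E\,\Pi_S$, where $S$ contains each pixel independently with probability $\theta$. The eigenvalues of $K$ lie in $[0,1]$, and the large ones correspond to functions that survive erasure.

**Proposition 2.** *For all integers $T\ge1$ and $1\le b\le L$,*

$$\log\operatorname{tr}K^{2T}\le Cd\left(\frac mb+\frac{e^{Cmb}}{\sqrt T}\right).$$

Our estimator learns a crude reference $\nu$. It then uses (3) with $l_y$ replaced by its projection onto the leading eigenspace of $K$. Proposition 2 bounds the dimension of that space.

### 3.3 Encoding of Messages in Finitely Dependent Images

A *message* consists of strings $z_u\in\{0,1\}^k$ for $u\in[N]^2$ and one further bit $t$. For the purpose of dependence, $t$ belongs to the corner site $o=(1,1)$.

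**Proposition 3.** *Suppose Assumption 1 holds, $m\ge m_0$ and $d$ is large. There are $k\ge2$ and $N$ with $kN^2\ge cD$, and a randomized encoder from messages to images, such that:*

1. *Every $1$-dependent law of messages produces an $m$-dependent image.*
2. *Both $z$ and $\omega:=(-1)^tf(x)$ are functions of $x_{-v}$. If $t$ is a fair bit independent of $z$, then $f(x)$ is a fair sign independent of $x_{-v}$.*
3. *A fixed decoder recovers $(z,\omega)$ from $y$ with probability at least $0.98$, for every message.*

Ordinary redundancy cannot achieve this. By property 1, two distant regions can never both determine the same random bit.

## 4 Percolation Threshold for Missing Pixels

The constant $m_0$ depends on the noise, and some such dependence is necessary. Let $\theta_c\approx0.593$ be the critical probability of site percolation on $\mathbb Z^2$.

**Theorem 2.** *Let $m=1$ and let $W$ be the erasure channel.*

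*(a) If $\theta<\theta_c$, a localized PRE has risk at most $Cn^{-c}$ for all $d$. If $\theta=\theta_c$, then $\sup_d n^*(\epsilon)<\infty$ for every $\epsilon>0$.*

*(b) There is an absolute constant $s_0$ such that, if $s\ge s_0$, $\theta_c<\theta<1$, $0<\epsilon\le\epsilon_0(\theta)$ and $d$ is large, then*

$$e^{cd/\log d}\le n^*(\epsilon)\le e^{Cd/\log d}.$$

Thus observing slightly more pixels can raise the required number of prior samples from a constant to nearly exponential.

## 5 Conclusions

We determined the order of the logarithm of the sample complexity of posterior ratio estimation for finitely dependent image priors. At a fixed large range, exact independence saves a factor $\log d$ in the exponent. At range $\sqrt{\log d}$, it saves at most a constant factor.

The results are information-theoretic. Our estimator takes exponential time, the constants $m_0$ and $s_0$ are large, and the hard priors are not stationary. Stationary priors and grids of higher dimension remain open.

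## References

[1] A. Beimel. Secret-sharing schemes: a survey. In *Coding and Cryptology*, 2011.

[2] T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections*, 2, 2008.

[3] A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[4] S. Bravyi. Subsystem codes with spatially local generators. *Physical Review A*, 83, 2011.

[5] S. Bravyi, D. Poulin, and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Physical Review Letters*, 104, 2010.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[7] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.

[8] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

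[9] C. Gidney and T. Bergamaschi. A constant rate quantum computer on a line. arXiv:2502.16132, 2025.

[10] F. González, V. Elvira, and J. Míguez. Importance sampling for Bayesian inference: polynomial-dimension dependent error bounds. arXiv:2604.02094, 2026.

[11] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[12] S. Liu, Y. Zhang, M. Yi, and M. Kolar. Posterior ratio estimation of latent variables. arXiv:2002.06410, 2020.

[13] M. Naor and A. Wool. Access control and signatures via quorum secret sharing. *IEEE Transactions on Parallel and Distributed Systems*, 9, 1998.

[14] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 2015.

[15] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20, 2015.

[16] L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

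[17] M. Sugiyama, T. Suzuki, and T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

[18] H. Yamasaki and M. Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nature Physics*, 20, 2024.

## 6 Proof of Theorem 1

### 6.1 Lower Bound

Take the encoder of Proposition 3. Write $z_u=(a_u,\beta_u)$, where $a_u$ is one bit, so that $\beta=(\beta_u)$ has $B=(k-1)N^2\ge cD$ bits. Let $q$ be the law of the encoding of a uniform message. For $g:\{0,1\}^B\to\{\pm1\}$, let $p_g$ be the law of the encoding of a message with density

$$1+\tfrac12(-1)^{t+\sum_u a_u}g(\beta)$$

with respect to the uniform law.

Every proper subset of the sites has a uniform marginal, as we see by summing over an omitted $a_u$. Two nonempty sets at distance more than $1$ cannot cover the connected grid. The message is therefore $1$-dependent, and $p_g$ and $q$ are $m$-dependent.

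By property 2,

$$p_g(x)=q(x)\left(1+\tfrac12f(x)\chi_g(x)\right),\qquad \chi_g:=\omega\,(-1)^{\sum_u a_u}g(\beta).$$

Here $\chi_g$ depends only on $x_{-v}$, and under $q$ the sign $f$ is fair and independent of $x_{-v}$. Hence

$$\mu_q=0,\qquad p_g(y)=q(y),\qquad \mu_p=\tfrac12\mathbb E_q[\chi_g|y_p].$$

Draw $g$ uniformly. We may generate $y_p$ from an image $x\sim q$ that is independent of $g$ and of the samples. Condition on $x$ and all the data. Then $g(\beta(x))$ is a fair sign unless some $p$-sample has the same $\beta$ as $x$. That event has probability at most $n2^{-B}$. Thus every estimator satisfies

$$\mathbb E[\mu_p\tanh\hat\delta]=\tfrac12\mathbb E[\chi_g(x)\tanh\hat\delta]\le\tfrac12n2^{-B},$$

and (2) gives

$$\max_g\mathcal E(\hat\delta)\ge\tfrac12\left(\mathbb E\mu_p^2-n2^{-B}\right).\tag{4}$$

For each $g$, property 3 supplies a function of $y_p$ that equals $\chi_g$ with probability at least $0.98$. So $\mathbb E|\mu_p|\ge0.48$, and (4) exceeds $1/10$ whenever $n\le0.03\cdot2^B$.

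### 6.2 Upper Bound

By (1), it suffices to estimate $\mu_p$, since $\mu_q$ is treated in the same way. Suppose first that $m^2\le\log d$, and let $n=2n'$ with $n'=\lceil e^{CD}\rceil$.

For a rectangle $Q$, let $Q^\circ$ be what remains after its $m$ outer layers are removed. Thus $\mathrm{dist}(Q^\circ,\Lambda\setminus Q)>m$. A *$b$-tiling* is a partition of $\Lambda$ into rectangles with sides in $[b,2b]$. It has at most $d/b^2$ tiles, and at most $8md/b$ pixels lie outside the sets $Q^\circ$.

**The reference distribution.** Take an $R$-tiling with $R=\lceil d^{1/3}\rceil$. Let $p_Q$ be the marginal of $p$ on $Q^\circ$. By $m$-dependence, $p(x)\le\prod_Qp_Q(x_{Q^\circ})$.

Put $\eta=\frac12(sR)^{-4R^2}$, and note that $R^2\log R=o(D)$. By Hoeffding's inequality, with probability at least $1-e^{-d}$, the empirical marginals of the first $n'$ samples are pointwise within $\eta$ of every $p_Q$. We work on this event.

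For each $Q$, choose an $m$-dependent law $\tilde p_Q$ pointwise within $\eta$ of the empirical marginal. One exists, namely $p_Q$. Obtain $\nu_Q$ from it by replacing each pixel, independently with probability $1/R$, by a uniform letter. Then $\nu_Q\ge e^{-8R}\tilde p_Q$ and $\nu_Q\ge2\eta$, so

$$p_Q\le\tilde p_Q+2\eta\le2e^{8R}\nu_Q.$$

Let $\nu$ be the product of the $\nu_Q$ and of uniform laws on the remaining pixels. It is $m$-dependent and has full support. For large $d$,

$$p/\nu\le s^{8md/R}(2e^{8R})^{d/R^2}\le e^\kappa,\qquad\kappa:=d^{3/4}.$$

**The projection.** Let $P$ project onto the eigenfunctions of $K$ with eigenvalue at least $e^{-2\kappa}$. Apply Proposition 2 with $T=\lceil d^{1/6}\rceil$ and $b=\lfloor c\log d/m\rfloor$, where $c$ is small enough that $e^{Cmb}\le d^{1/24}$. This gives

$$\log\operatorname{rank}P\le4\kappa T+\log\operatorname{tr}K^{2T}\le CD.$$

We may therefore assume that $n'\ge e^{2\kappa}\operatorname{rank}P$.

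**The estimator.** For $|\varphi|\le1$, use the remaining $n'$ samples to estimate

$$A_\varphi(y):=\mathbb E_p[\varphi\,l_y]\qquad\text{by}\qquad\hat A_\varphi(y):=\frac1{n'}\sum_i\varphi(x^{(i)})\,(Pl_y)(x^{(i)}).$$

Let $\psi_j$ be an orthonormal basis of the range of $P$. Define

$$F=\varphi p/\nu,\qquad\hat F=\sum_j\psi_j\cdot\frac1{n'}\sum_i\varphi(x^{(i)})\psi_j(x^{(i)}).$$

Then $\hat A_\varphi(y)-A_\varphi(y)=\nu(y)\,\mathbb E_\nu[\hat F-F|y]$. In $L^2(\nu)$ we have $\|F\|^2\le e^\kappa$ and

$$\mathbb E\|\hat F-PF\|^2\le\frac1{n'}\sum_j\mathbb E_p\psi_j^2\le\frac{e^\kappa\operatorname{rank}P}{n'}\le e^{-\kappa}.$$

By Assumption 1, $W$ is a mixture in which a component of weight $1-\theta$ ignores its input. So $y$ can be generated from $(S,x_S)$, and Jensen's inequality gives

$$\|\mathbb E_\nu[F-PF|y]\|^2\le\langle F-PF,K(F-PF)\rangle\le e^{-2\kappa}\|F\|^2\le e^{-\kappa}.$$

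Together, these bounds yield $\mathbb E\int|\hat A_\varphi-A_\varphi|\,dy\le2e^{-\kappa/2}$.

Let $\hat\mu_p$ be $\hat A_f/\hat A_1$ clipped to $[-1,1]$, or $0$ if $\hat A_1\le0$. We have $A_1=p(y)$ and $\mu_p=A_f/A_1$. In both cases,

$$p(y)\,|\hat\mu_p-\mu_p|\le|\hat A_f-A_f|+3|\hat A_1-A_1|.$$

Hence $\mathbb E|\hat\mu_p-\mu_p|\le8e^{-\kappa/2}+2e^{-d}$, which tends to zero.

If $m^2>\log d$, take $\nu$ uniform, $P$ the identity and $\kappa=d\log s$. The same calculation applies with $n=e^{Cd}$. ∎

## 7 Proof of Proposition 2

**Step 1: a time at which single pixels matter little.** For $j\ge0$, let $\gamma_\Lambda(x,z)$ be the kernel of $K^j$ with respect to $\nu$. Set $\gamma_S(x,\cdot)=\Pi_S\gamma_\Lambda(x,\cdot)$. Each $\gamma_S$ is a probability density with respect to $\nu\otimes\nu$, and both of its marginals are $\nu$. With norms in $L^2(\nu\otimes\nu)$, define

$$\Phi(S)=\|\gamma_S\|^2=\operatorname{tr}(K^j\Pi_SK^j),\qquad\phi_j(\tau)=\mathbb E_\tau\Phi(S),$$

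where $S$ now contains each pixel independently with probability $\tau$. The function $\Phi$ is increasing in $S$. Moreover,

$$\phi_j(1)=\operatorname{tr}K^{2j},\qquad\phi_j(\theta)=\operatorname{tr}K^{2j+1}\ge\operatorname{tr}K^{2j+2}.$$

All these traces lie in $[1,s^d]$, so some $j<T$ has $\log(\phi_j(1)/\phi_j(\theta))\le d\log s/T$. By the mean value theorem, some $\tau\in[\theta,(1+\theta)/2]$ has $\phi_j'(\tau)/\phi_j(\tau)\le Cd/T$. Fix these $j$ and $\tau$, and write $\phi=\phi_j(\tau)$. Then $\phi\ge\operatorname{tr}K^{2T}$, so it suffices to bound $\log\phi$.

For $U\subseteq\Lambda$, define

$$\Delta(U)=\frac{\mathbb E[\Phi(S)-\Phi(S\setminus U)]}{\phi}=\frac{\mathbb E\|\gamma_S-\gamma_{S\setminus U}\|^2}{\phi}.$$

Differentiating $\phi_j$ gives

$$\sum_{u\in\Lambda}\Delta(\{u\})=\tau\phi_j'(\tau)/\phi\le Cd/T.\tag{5}$$

Now remove the pixels of $U$ one at a time. Each increment is the conditional mean of the nonnegative variable $\Phi(S)-\Phi(S\setminus\{u\})$, given that the earlier pixels are absent from $S$. Therefore

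$$\Delta(U)\le(1-\tau)^{-|U|}\sum_{u\in U}\Delta(\{u\}).\tag{6}$$

**Step 2: replacing area by perimeter.** Let $A\subseteq A'\subseteq A''$ with $\mathrm{dist}(A,\Lambda\setminus A')>m$. For fixed $S$, put

$$P_1=\Pi_{S\setminus A'},\qquad P_2=\Pi_{S\setminus(A''\setminus A)},\qquad P_3=\Pi_{S\setminus A''}.$$

The pixels in $A$ are independent of those outside $A'$, so $P_2P_1=P_3$. We thus have the orthogonal decomposition

$$\gamma_S-P_3\gamma_S=(\gamma_S-P_2\gamma_S)+P_2(\gamma_S-P_1\gamma_S),$$

which shows that $\Delta(A'')\le\Delta(A''\setminus A)+\Delta(A')$.

Take a $b$-tiling. For a tile $Q$, put $Q_0=Q$ and $Q_{i+1}=Q_i^\circ$. Applying the last inequality to $Q_{i+2}\subseteq Q_{i+1}\subseteq Q_i$ for each $i$ gives $\Delta(Q)\le\sum_i\Delta(Q_i\setminus Q_{i+2})$. Each of these rings has at most $16mb$ pixels, and each pixel lies in at most two rings. By (5) and (6),

$$\sum_Q\Delta(Q)\le e^{Cmb}d/T.\tag{7}$$

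**Step 3: from the trace to mutual information.** Define a probability distribution by

$$\pi(S,x,z)=\mathbb P_\tau(S)\,\nu(x)\nu(z)\,\gamma_S(x,z)^2/\phi.$$

Fix $S$ and let $\rho=\gamma_S\cdot\nu\otimes\nu$. Then $\pi(x,z|S)=\rho(x|z)\rho(z|x)/\Phi(S)$. Take logarithms and average under $\pi(\cdot|S)$. Since cross-entropy is at least entropy,

$$\log\Phi(S)\le H(x,z)-H(x|z)-H(z|x)=I(x;z),$$

where all terms are computed under $\pi(\cdot|S)$. Jensen's inequality gives $\mathbb E[\Phi\log\Phi]/\phi\ge\log\phi$. Averaging over $S$ under $\pi$ and using the chain rule, we obtain

$$\log\phi\le I_\pi(x;z|S)\le\frac{8md}{b}\log s+\sum_QI_\pi\big(z_{Q^\circ};\,(S,x,z_{\Lambda\setminus Q})\big).\tag{8}$$

**Step 4: each tile contributes little.** Let $\pi_Q$ be the probability distribution proportional to $\mathbb P_\tau(S)\nu(x)\nu(z)\gamma_{S\setminus Q}(x,z)^2$. The factor $\gamma_{S\setminus Q}$ does not involve $z_Q$. By $m$-dependence, the mutual information for $Q$ in (8) is zero under $\pi_Q$.

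Since $\langle\gamma_S,\gamma_{S\setminus Q}\rangle=\Phi(S\setminus Q)$, we have $\sum\sqrt{\pi\pi_Q}=\sqrt{1-\Delta(Q)}$. The total variation distance between $\pi$ and $\pi_Q$ is therefore at most $\sqrt{\Delta(Q)}$.

Suppose two joint laws are at total variation distance $\eta$. Then the entropy or conditional entropy of a variable with $V$ values differs between them by at most $\eta\log V+\log2$. To see this, couple the laws maximally and condition on whether the coupling succeeds.

The term for $Q$ in (8) is thus at most $8b^2\sqrt{\Delta(Q)}\log s+2\log2$. By Cauchy–Schwarz and (7), $\sum_Q\sqrt{\Delta(Q)}\le(d/b)e^{Cmb}/\sqrt T$. Substituting into (8) and enlarging $C$ completes the proof. ∎

## 8 Proof of Proposition 3

We pass the message through graphs $G_J,\dots,G_0$ of increasingly fine scale. Each graph has two kinds of vertices. *Lanes* carry the data, with no loss of rate between scales. *Hubs* carry a small amount of strongly protected information, which is used to correct the lanes.

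### 8.1 Secret Sharing

Two vertex sets of a graph $G$ *touch* if they intersect or are joined by an edge. A random field on $G$ is *$G$-dependent* if its restrictions to non-touching sets are independent.

A *sharing* of a value is a random field that is $G$-dependent for each fixed value. It comes with a family of *qualified* sets. On every other set, its law must not depend on the value.

**Lemma 1.** *Let $Z$ be $G'$-dependent. Share finitely many pieces on $G$ with independent randomness, where each piece is a function of a single $Z_a$. Suppose that two qualified sets touch whenever their pieces, possibly the same piece, come from equal or adjacent vertices of $G'$. Then the field of all shares is $G$-dependent.*

*Proof.* Let $A$ and $B$ be non-touching. Let $A'$ consist of the vertices having a piece for which $A$ is qualified, and define $B'$ similarly. By hypothesis, $A'$ and $B'$ do not touch. Given $Z$, the shares on $A$ and on $B$ are independent, with laws depending only on $Z_{A'}$ and $Z_{B'}$ respectively. These two variables are independent. ∎

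To *split* a bit string over a connected set $\Gamma$, assign to its vertices uniform strings conditioned to have the given sum modulo $2$. This is a sharing whose qualified sets are the supersets of $\Gamma$. Indeed, any proper subset of the shares is uniform. If two non-touching sets cover $\Gamma$, then one of them contains it.

We also use the following Gilbert–Varshamov bound:

> **(GV)** For $h'\ge4$, there is a code with $w$ letters of $h'$ bits that carries $wh'/2$ bits and corrects $w/8$ wrong letters.

It follows by greedily choosing words at distance more than $w/4$, since a ball of that radius has at most $2^{w+wh'/4}$ words.

### 8.2 The Graphs

Let $M=1024$. Let $h$ be a multiple of $8$ with $h_*\le h\le\log_2d$, where $h_*$ is a large absolute constant. Let $J$ be the least integer for which $w:=M^J$ satisfies $hw\ge384\log_2(100d)$. Then $hw=\Theta(\log d)$.

The graph $G_j$ has a square array of *cells*, with $(N+1)M^{J-j}$ cells per side. Each cell contains one hub, $M^j$ horizontal lanes and $M^j$ vertical lanes. The edges are as follows:

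- A hub is joined to all other vertices of its own cell and of the adjacent cells.
- Within a cell, each horizontal lane is joined to each vertical lane.
- Horizontal lanes with the same index are joined across horizontally adjacent cells. The same holds for vertical lanes across vertically adjacent cells.

The *content* of a lane has $h$ bits. The content of a hub consists of eleven registers of $h_j:=8^{j+2}h$ bits. Unused bits are zero. The corner hub also holds a *marked bit* $t_j$, which is not part of its content.

### 8.3 Encoding

We maintain the property that the field on $G_j$, including $t_j$, is $G_j$-dependent whenever the message is $1$-dependent.

**From the message to $G_J$.** Put $k=hw/4$. Encode $z_u$ by (GV) into $w$ letters of $h/2$ bits. Split letter $i$ over four vertices: horizontal lane $i$ of cells $u$ and $u+e_1$, and vertical lane $i$ of cells $u$ and $u+e_2$. Each lane receives at most two shares. Set $t_J=t$.

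These four-vertex sets are connected. For equal or adjacent sites, one set has a horizontal lane and the other has a vertical lane in a common cell, so they touch. The corner hub touches all the sets of $o$ and of its neighbours. Lemma 1 applies.

**Writing colours on $G_j$, for $j\ge1$.** Fix a colouring of the vectors of $2M^j$ lane contents such that distinct vectors of equal colour differ in more than $4^{j+2}$ lanes. A greedy colouring needs at most $4^{j+2}(h+1+10j)\le h_j-1$ bits. Write the colour of each cell's lane vector in the eleventh register of its hub.

This preserves $G_j$-dependence. To check this, enlarge two non-touching sets by adding the lanes of every cell whose hub they contain. Every edge joins equal or adjacent cells, and a hub is joined to all vertices of such cells. The enlarged sets therefore still do not touch.

**From $G_{j+1}$ to $G_j$.** View each cell as an $M\times M$ array of subcells.

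- Index its horizontal lanes by $(i,i')\in[M]\times[M^j]$. Split the content of lane $(i,i')$ over the horizontal lanes $i'$ of the subcells in row $i$. Treat vertical lanes in the same way, using columns. Each lane of $G_j$ receives exactly one share.
- Encode the $88h_j$ bits of the hub of cell $u$ by (GV) into $M$ letters of $h_j$ bits. Split letter $i$ over $\Gamma_{u,i}$, the set of hubs of subcells in row $i$ or column $i$ of $u$ or of a neighbour of $u$. Each hub of $G_j$ receives at most ten shares, and at most two from any one $u$.
- Split $t_{j+1}$ over $\Gamma_{o,1}$, where $o$ is the corner cell. The share at the corner hub is $t_j$. The other shares use the spare bit of the eleventh register.

All these sets are connected. We verify the hypothesis of Lemma 1 for each kind of edge. A row and a column of one cell meet in a subcell, where their lanes are joined. The sets of two equally indexed lanes are joined across the common side of their cells. Finally, take any piece from a cell $u'$ equal or adjacent to $u$. Its set has a vertex in every subcell of some row or column of $u'$, and $\Gamma_{u,i}$ contains the hub of one of those subcells.

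**From $G_0$ to pixels.** Choose a square of side at least $L/2$ with corner $v$. Assign a $b\times b$ block of it to each cell, with $v$ in the corner block. Set $x_v$ to one of two fixed letters so that $f(x)=(-1)^{t_0}$.

A cell has $706h$ bits of content. Write them on $b^2-1$ pixels of its block, avoiding $v$. Use a binary code of relative distance at least $1/4$, over two letters with different output laws. For $b=\lceil C\sqrt h\rceil$, such a code exists. The Bhattacharyya bound shows that its decoding error is at most $2^{706h}e^{-cb^2}\le2^{-h}$. All remaining pixels are constant.

Take $h$ as large as possible subject to $3b\le m$ and $h\le\log_2d$. Then $h=\Theta(\min\{m^2,\log d\})$, and $h\ge h_*$ for $m\ge m_0$ and large $d$. Pixels in equal or adjacent blocks are at distance less than $3b$, so property 1 follows. With $N+1=\lfloor L/(2bw)\rfloor$,

$$kN^2\ge\frac{c\,hw\,d}{b^2w^2}\ge\frac{cd}{w}\ge\frac{cdh}{\log d}\ge cD.\tag{9}$$

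The contents of $G_j$ determine the contents of $G_{j+1}$ and the sum $t_{j+1}+t_j$. If $t_{j+1}$ is fair and independent of the contents of $G_{j+1}$, then its shares are independent fair bits. So $t_j$ is fair and independent of the contents of $G_j$. This proves property 2.

### 8.4 Decoding

Fix the encoded image. Let $F_0$ be the set of cells of $G_0$ whose contents are decoded incorrectly. The only property of $F_0$ that we use is

$$\mathbb P(U\subseteq F_0)\le2^{-h|U|}\quad\text{for every set }U\text{ of cells}.\tag{10}$$

**Hubs.** Decode each hub by summing shares and applying (GV). Let $F_{j+1}$ consist of the cells that, together with their neighbours, contain at least $M/16=64$ subcells in $F_j$. Each such subcell spoils at most two letters. By induction, the hubs of cells outside $F_j$ are decoded correctly.

We claim that $\mathbb P(U\subseteq F_j)\le\epsilon_j^{|U|}$, where $\epsilon_j=2^{-4^jh}$. At least a fifth of the cells of any set $U$ share the value of $u_1+2u_2$ modulo $5$, and these cells have disjoint closed neighbourhoods. A union bound gives the induction step, for $h\ge h_*$:

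$$\mathbb P(U\subseteq F_{j+1})\le(5M^2\epsilon_j)^{64|U|/5}\le\epsilon_j^{4|U|}.$$

Raising the bound at level $j$ to the power $2^{-j-1}$ and multiplying, we obtain

$$\mathbb P(U_j\subseteq F_j\text{ for all }j)\le2^{-\frac h2\sum_j2^j|U_j|}.\tag{11}$$

The sum $t_{j+1}+t_j$ is read correctly if $\Gamma_{o,1}$ avoids $F_j$. This holds at all levels except with probability at most $\sum_j10M\epsilon_j\le0.01$. In that case we recover $\omega=(-1)^{t_J+t_0}$.

**Lanes.** Put $\alpha_j=4-2^{1-j}$ and $\rho_j=2^j\alpha_{j-1}<2^{j+2}$. In a cell of $G_j$, first estimate the lane vector by summing the decoded shares. If some vector within Hamming distance $\rho_j$ has the decoded colour, replace the estimate by such a vector.

Define a *load* for each cell. At level $0$, let $\lambda_u=\mathbf 1\{u\in F_0\}$. At level $j\ge1$, let

$$\lambda_u'=\sum_{u'\text{ subcell of }u}\lambda_{u'}+2^j\,\mathbf 1\{u\in F_j\},\qquad\lambda_u=\lambda_u'\,\mathbf 1\{\lambda_u'\ge2^j\}.$$

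We claim that at most $\alpha_j\lambda_u$ lanes of $u$ are decoded incorrectly. This is clear for $j=0$. For $j\ge1$, the number $e$ of errors before replacement is at most $\alpha_{j-1}\sum_{u'}\lambda_{u'}$. There are three cases.

1. Suppose $u\in F_j$. Then at most $e+\rho_j\le\alpha_{j-1}\lambda_u$ errors remain.
2. Suppose $u\notin F_j$ and $\lambda_u'<2^j$. Then the colour is correct and $e\le\rho_j$. Since $2\rho_j\le4^{j+2}$, the true vector is the only candidate, and no error remains.
3. Suppose $u\notin F_j$ and $\lambda_u'\ge2^j$. The number of errors can grow only if we select a wrong vector of the correct colour. This requires $e>4^{j+2}-\rho_j$, so $\lambda_u\ge e/4\ge2^{2j+1}$. The growth is then at most $\rho_j\le2^{1-j}\lambda_u=(\alpha_j-\alpha_{j-1})\lambda_u$.

This proves the claim.

**The tail of the load.** Suppose a cell of $G_J$ has load $i>0$. Let $\mathcal T$ be the tree of cells reached from it by descending through cells of positive load. Then

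$$i=\sum_j2^j\,|\mathcal T\cap F_j|.$$

The level-$j$ cells of $\mathcal T$ have loads at least $2^j$, and these loads sum to at most $i$. Hence $|\mathcal T|\le2i$. An $M^2$-ary tree has at most $(eM^2)^a$ subtrees of size $a$ that contain the root. There are therefore at most $C_1^i$ choices for $\mathcal T$ and the sets $\mathcal T\cap F_j$, where $C_1$ is absolute.

By (11), $\mathbb P(\lambda_u=i)\le C_1^i2^{-hi/2}$. For $h\ge h_*$, this gives $\mathbb P(\lambda_u\ge i)\le2^{-hi/4}$ for all $i>0$, uniformly in $J$.

All loads on $G_J$ are thus at most $w/96$, except with probability at most $d\,2^{-hw/384}\le0.01$. Each cell then has at most $w/24$ wrong lanes. The letters of $z_u$ use three cells, so at most $w/8$ of them are wrong, and (GV) recovers $z_u$. This proves property 3. ∎

## 9 Proof of Theorem 2

Let $S$ be the set of observed pixels. We use three facts about site percolation on $\mathbb Z^2$ [11, 16]:

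- For $\theta<\theta_c$, the size of the cluster of a site has an exponential tail.
- For $\theta=\theta_c$, all clusters are almost surely finite.
- For $\theta>\theta_c$, the probability of an open crossing of a $2b\times b$ rectangle in the long direction tends to $1$ as $b\to\infty$.

### 9.1 Part (a)

Let $\mathcal C$ be the set of observed pixels joined to $v$ through observed pixels. The sets $\mathcal C\cup\{v\}$ and $S\setminus\mathcal C$ do not touch. Given $S$, we therefore have $\mu_p=\mathbb E_p[f|x_{\mathcal C}]$.

Restrict the likelihood in (3) to $\mathcal C$. This averages $f$ over the samples that agree with $y_p$ on $\mathcal C$; we output $0$ if there are none. If the observed pattern has probability $a$, the mean squared error is at most $\mathbb E[2/(1+\mathrm{Bin}(n,a))]\le2/(na)$. Averaging over patterns, doing the same for $q$ and using (1), we get

$$\mathcal E(\hat\delta)\le10\,\mathbb E\min\left\{2,\sqrt{2s^{|\mathcal C|}/n}\right\}.$$

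The set $\mathcal C$ lies within the clusters of the four neighbours of $v$ in percolation on $\mathbb Z^2$, whose law does not depend on $d$. Splitting the expectation at $|\mathcal C|=\frac12\log_sn$ proves both claims.

### 9.2 Part (b)

The upper bound is contained in Theorem 1. For the lower bound, we fix $h$ to be an absolute constant and change only the step from $G_0$ to pixels.

**Sharing by connectivity.** Let $\mathcal H$ be a graph whose vertices lie over pixels, so that adjacent vertices lie over equal or adjacent pixels. Fix disjoint sets of sources and sinks. To share a bit string $\zeta$, put $\eta_a=0$ at the sources and $\eta_a=\zeta$ at the sinks. Draw independent uniform strings $\eta_a$ at the other vertices and $\xi_e$ on the edges. The pixel under $a$ receives $\eta_a+\xi_e$ for every edge $e$ at $a$.

For fixed $\zeta$, non-touching sets of pixels use disjoint random variables. Call $A$ qualified if some path from a source to a sink lies over $A$. The shares along such a path sum to $\zeta$.

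If $A$ is not qualified, let $U$ be the set of vertices joined to a sink by a path lying over $A$. It contains no source. Add a fixed string to $\eta$ on $U$ and the sinks, and to $\xi$ on the edges meeting $U$. This measure-preserving change shifts $\zeta$ and alters no share in $A$. We have therefore defined a sharing.

**Sharing a cell.** Lay out $b\times b$ blocks $B_u$, one for each cell of $G_0$, with one extra row and column. Place them so that $v$ lies outside all blocks and is adjacent to the bottom-left pixel $v'$ of $B_o$, after reflecting the grid if necessary. Put $R_u=B_u\cup B_{u+e_1}$ and $R_u'=B_u\cup B_{u+e_2}$.

The graph $\mathcal H_u$ consists of disjoint copies of the grids $R_u$, $B_u$ and $R_u'$. Join corresponding vertices of the first two copies along the left side of $B_u$. Join those of the last two copies along its bottom side. The sources form the right side of the first copy, and the sinks form the top side of the third. Share the content of cell $u$ using $\mathcal H_u$.

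A qualified set contains long crossings of both $R_u$ and $R_u'$. The converse also holds, because these crossings contain a horizontal and a vertical crossing of $B_u$, which meet by planarity. For the same reason, qualified sets of equal or adjacent cells intersect.

**Sharing the marked bit.** Extend $\mathcal H_o$ by another copy of $R_o$, joined along its right side to the former sources. Add a single new source over $v$, joined only to $v'$ in the new copy. Share $t_0$ using this graph. Its qualified sets are qualified for $\mathcal H_o$, so Lemma 1 gives property 1 of Proposition 3 with $m=1$.

Pixel $v$ receives one bit $t'$, and we set $f(x)=(-1)^{t'}$. The sum $t_0+t'$ is a function of the other pixels. Flipping $t_0$, all $\xi_e$ and all $\eta_a$ off the source changes $t'$ and no other share. This gives property 2. The number of bits per pixel is bounded by an absolute constant, which determines $s_0$.

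**Decoding.** Let $F_0$ be the set of cells for which $S$ is not qualified. Choose $b=b(\theta)$ so that $\mathbb P(u\in F_0)\le2^{-4h}$. These events are independent within each of the four parity classes of $u$, so (10) holds.

The success event of Section 8.4 says that all loads on $G_J$ are at most $w/96$ and that each $\Gamma_{o,1}$ avoids $F_j$. It has probability at least $0.98$, depends only on $S$, and is increasing in $S$. In addition, we can read $t_0+t'$ when the bottom row of $R_o$ and the left column of $R_o'$ are observed. By Harris's inequality, both events occur with probability at least $0.98\,\theta^{4b}$.

When both occur, $y$ determines $\chi_g$, so $|\mu_p|=1/2$. Hence $\mathbb E\mu_p^2\ge\theta^{4b}/5$. Since $b$ and $h$ are constants, the calculation in (9) gives $B\ge cd/\log d$. By (4), the risk exceeds $\epsilon_0:=\theta^{4b}/20$ whenever $n<\theta^{4b}2^B/10$. ∎
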